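\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bA}{\mathbf A}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bK}{\mathbf K}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bW}{\mathbf W}\newcommand{\ba}{\mathbf a}
\newcommand{\br}{\mathbf r}\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\bm\gamma}\newcommand{\bGa}{\bm\Gamma}
\newcommand{\bs}{\bm\sigma}\newcommand{\bSi}{\bm\Sigma}
\newcommand{\bLa}{\bm\Lambda}
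\newcommand{\cS}{\mathcal S}\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}\newcommand{\df}{\mathrm{df}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp Bounds on the Adaptive Response and Degrees of Freedom of Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse Bayesian learning reoptimizes its variance hyperparameters when the observation changes, so its adaptive response $h$ is smaller than its frozen resolvent trace $\eta$. We determine how much smaller it can be. For an underdetermined Gaussian sensing matrix with $m$ rows, every stable evidence maximum with $k$ active hyperparameters has between $k$ and $\sqrt{km}$ Stein degrees of freedom, while MacKay's effective number of parameters lies between $\sqrt2\,k-(\sqrt2-1)\sqrt{km}$ and $k$, up to $o(m)$. Away from interpolation, it follows that $\eta/h\le1+\sqrt{2k/m}$ in the limit. Reoptimization therefore leaves at least the fraction $\sqrt2-1$ of the frozen response, and this constant is optimal at every aspect ratio. The bounds hold simultaneously for all observations and model noise variances, without branch selection or bounded hyperparameters. With an explicit refinement for small supports, they are sharp at every support fraction when the dictionary is at most seven times overcomplete. Finally, we show that the scalar Gaussian law at such a maximum forces the residual energy strictly below the resolvent trace. That law is therefore incompatible with an interior evidence estimate of the noise variance throughout the underdetermined regime.
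\end{abstract}

\section{Introduction}

Sparse Bayesian learning (SBL) gives each coefficient of a linear model its own prior variance and fits these variances by maximizing the evidence \cite{Tipping,WipfRao}. The complexity of the fit can be counted in three ways. The first is the number $k$ of active variances. The second is MacKay's effective number of parameters $\df_0$, which treats the variances as constants \cite{MacKay}. The third is the divergence $\df$ of the fitted values with respect to the observation, which includes the movement of the variances and enters Stein's risk estimate \cite{Stein}.

Xiao and Slock \cite{XS} recently placed the last two counts at the center of a large-system analysis. With $m$ measurements and model noise variance $\tau$, their frozen resolvent trace and adaptive response are $\eta=(1-\df_0/m)/\tau$ and $h=(1-\df/m)/\tau$. Under assumptions on a family of stationary branches, they derive a scalar Gaussian law with gain $h$, three balance equations, and an error formula containing $h^{-2}$. About the size of $h$ they establish only $h\le\eta$ and $h\ne0$. This leaves a basic question: how much of the frozen response can reoptimization remove? In particular, can $h$ be negative, or arbitrarily small relative to $\eta$?

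Earlier work gives the Hessian of the evidence \cite{FaulTipping} and the sparsity bound $k\le m$ \cite{WipfRao}. For the lasso, the divergence equals the support size \cite{Zou}. Excess degrees of freedom caused by tuning have been studied for shrinkage and subset regression \cite{TibshiraniRosset}. Closest to our question after \cite{XS} are the replica calculations in \cite{Sakata,SakataXu}, which give degrees of freedom and a de Almeida--Thouless stability condition for fixed separable penalties. The Cauchy--Schwarz inequality applied to those formulas would suggest a square-root bound in the replica-symmetric phase. Those calculations are nonrigorous, concern typical data, and do not cover the nonseparable evidence objective. We know of no earlier sharp bound on $\df$, $\df_0$, or $\eta/h$ for SBL in the proportional regime.

The main obstacle is that an arbitrary local maximum may depend on the sensing matrix in any way. We avoid tracking this dependence by controlling the resolvent for all hyperparameter vectors at once. This uses the familiar fact that spectral statistics concentrate at speed $n^2$ \cite{GZ}. We then show that reoptimization acts on the resolvent as the reflection $\gamma_i\mapsto-\gamma_i-2/\eta$ of each active variance. Second-order optimality places $\tau$ in a spectral gap of the resulting sample covariance matrix. A Stieltjes-transform argument in the spirit of Silverstein and Choi \cite{SC} converts this gap into an inequality.

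The paper makes three contributions. First, we prove the resolvent and adaptive-response balances of \cite{XS} without branch assumptions, and supplement them with a stability inequality. Second, we obtain
\begin{equation}
\sqrt2\,k-(\sqrt2-1)\sqrt{km}\le\df_0\le k\le\df\le\sqrt{km}
\label{eq:chain}
\end{equation}
up to $o(m)$, and construct evidence maxima that approach both outer bounds together. Third, we show that the self-normalized Gaussian law obtained in \cite{XS} for a jointly estimated noise variance cannot hold at stable, noninterpolating maxima of an underdetermined system.

\emph{Notation:}
Vectors and matrices are bold, $\circ$ is the entrywise product, and $\preceq$ is the semidefinite order. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. We write $Z$ for a standard Gaussian variable, $\varphi$ for its density, $(a)_+=\max\{a,0\}$, and $\E[f;\mathcal A]=\E[f\mathbf 1_{\mathcal A}]$. The constant $C$ may change between lines and does not depend on $n$. ``With high probability'' means with probability tending to one.

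\section{Problem Formulation and Stable Evidence Maxima}

We first fix the model and the class of stationary points, and then record what can be said about the two responses in finite dimension.

\subsection{Sensing Model and Evidence Objective}

Let $\bA\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries and columns $\ba_i$, with $m/n\to\delta\in(0,1)$. The matrices for different $n$ are placed on one probability space in any way. The observation $\by\in\mathbb R^m$ is arbitrary and may depend on $\bA$. This includes $\by=\bA\mathbf x+\bv$ for any signal and noise.

For $\tau>0$ and $\bg\ge\mathbf 0$, put $\bGa=\diag(\bg)$, $\bC=\tau\bI+\bA\bGa\bA\T$, and $\bQ=\bC^{-1}$. Evidence maxima are the minima of
\[
\mathcal L_n(\bg;\tau)=\log\det\bC+\by\T\bQ\by .
\]
Following \cite{XS}, set
\begin{gather*}
\br=\bQ\by,\qquad p_i=\ba_i\T\br,\qquad \mu_i=\gamma_ip_i,\\
\bG=\bA\T\bQ\bA,\qquad d_i=G_{ii}.
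\end{gather*}
The vector $\bm\mu$ is the posterior mean, and $\bA\bm\mu=\by-\tau\br$. The Karush--Kuhn--Tucker (KKT) conditions require $p_i^2\le d_i$, with equality on $\cS=\{i:\gamma_i>0\}$. Write $k=|\cS|$ and $\rho_n=k/m$. With $\bD=\diag(p_i)_{i\in\cS}$, the Hessian in the active variables is
\[
\bH_\cS=2\bD\bG_\cS\bD-\bG_\cS\circ\bG_\cS .
\]

\subsection{Stable States}

\begin{definition}[Stable state]
A \emph{state} is a triple $(\by,\tau,\bg)$ satisfying the KKT conditions. For $c\ge0$, it is \emph{$c$-stable} if
\[
\bH_\cS\succeq c\,\bG_\cS\circ\bG_\cS .
\]
\end{definition}

Every local evidence maximum is $0$-stable. In general, $c$-stability says that the observed information about $\bg_\cS$ is at least $c$ times the Fisher information. The condition is scale free and can be checked at a single point. Appendix~A shows that all states with a sufficiently small support fraction are $1/3$-stable.

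Assumption~2 of \cite{XS} implies $c$-stability for some $c>0$. We retain neither its bound on the hyperparameters nor its requirements on neighboring problems.

Almost surely, any $m$ columns of $\bA$ are linearly independent, and for large $n$ so are the $n$ matrices $\ba_i\ba_i\T$. Then $\bG_\cS\circ\bG_\cS\succ0$, so $0$-stability gives $\bG_\cS\succ0$ and $k\le m$.

\subsection{Frozen and Adaptive Responses}

If $\bH_\cS\succ0$, implicit differentiation of the active KKT equations gives the Jacobian of $\br$ with respect to $\by$ on the active face \cite[Prop.~1]{XS}:
\begin{equation}
\bJ=\bQ-2\bQ\bA_\cS\bD\bH_\cS^{-1}\bD\bA_\cS\T\bQ .
\label{eq:J}
\end{equation}
Define
\begin{gather*}
\eta_n=\frac{\tr\bQ}m,\qquad h_n=\frac{\tr\bJ}m,\qquad V_n=\frac{\|\br\|^2}m,\\
\df_0=m(1-\tau\eta_n),\qquad \df=m(1-\tau h_n).
\end{gather*}
Here $\df$ is the local divergence of $\bA\bm\mu$. It does not include jumps between different maxima.

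Replacing $(\by,\tau,\bg)$ by $(\by/\sqrt\tau,1,\bg/\tau)$ preserves stability, $\df_0$, $\df$, and the ratios among $\eta_n,h_n,V_n$. \emph{From now on we normalize $\tau=1$.} A lower bound on $\eta_n$ then says that $\df_0/m$ stays away from the interpolation value $1$.

\begin{proposition}[Resolvent form of the adaptive response]
\label{prop:exact}
At a $c$-stable state, let
\begin{align*}
\bN&=\tfrac12\bD^{-1}(\bG_\cS\circ\bG_\cS)\bD^{-1},\\
\bR&=\bA_\cS(\bN^{-1}-\bGa_\cS)\bA_\cS\T .
\end{align*}
Then $\bR$ has $m-k$ zero eigenvalues and $k$ eigenvalues in $[1+c,\infty)$. If $c>0$, then
\begin{gather*}
\bJ=(\bI-\bR)^{-1},\qquad -\eta_n/c\le h_n\le\eta_n,\\
\df_0\le k\le\df .
\end{gather*}
\end{proposition}

\emph{Proof:} See Appendix~A.

These facts do not use Gaussianity, and they do not determine the sign of $h_n$. For $\bA=\bI$ and $y_i^2>1$, the evidence maximum is $1$-stable and $\bJ=-\diag(y_i^{-2})$ is negative definite. For Gaussian sensing we will obtain a positive lower bound whose leading term does not depend on $c$.

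\section{Uniform Large-System Balances}

This section expresses both responses through the empirical distribution of the hyperparameters. Let
\[
\nu_n=\frac1m\sum_{i\in\cS}\delta_{\gamma_i},
\]
viewed as a measure on the compact space $[0,\infty]$. A sequence of states, indexed by any subsequence of dimensions, is \emph{convergent} if $\eta_n\to\eta$ and $\nu_n\to\nu$ weakly. Every sequence has a convergent subsequence. Write $\langle f\rangle=\int f\,d\nu$ and $\rho=\langle1\rangle=\lim\rho_n$. Functions are extended to $\gamma=\infty$ by continuity.

\begin{theorem}[Balances and stability inequality]
\label{thm:balance}
Almost surely, the following holds for every $c\ge0$ and every convergent sequence of $c$-stable states with $\eta>0$. Put $w=\gamma+2/\eta$. Then $\rho<1$, and there is a number $h>0$ such that $hw>1$ holds $\nu$-almost everywhere and $T=hw/(hw-1)$ satisfies
\begin{align}
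1&=\eta+\Big\langle\frac{\eta\gamma}{1+\eta\gamma}\Big\rangle,\label{eq:b1}\\
1&=h+\langle T\rangle,\label{eq:b2}\\
1&\ge\langle T^2\rangle.\label{eq:b3}
\end{align}
If $c>0$, then $h_n\to h$.
\end{theorem}

\emph{Proof:} See Appendix~B.

In the notation of \cite{XS}, $T=h\Psi_{\eta,h}$ on the active coordinates. Thus \eqref{eq:b1} and \eqref{eq:b2} are their resolvent and adaptive-response balances. Theorem~\ref{thm:balance} shows that these equations need neither a data model nor a scalar Gaussian law. They hold even for states chosen with full knowledge of $\bA$. Inequality \eqref{eq:b3} has the de Almeida--Thouless form, but it is evaluated on the realized hyperparameters.

\section{Range of the Adaptive Response}

We now eliminate $\nu$ from Theorem~\ref{thm:balance}, keeping only the support fraction, and then show that the resulting bounds are attained.

\subsection{Universal Bounds}

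Let $\rho_0=(1-1/\sqrt2)^2\approx0.086$ and define
\begin{align*}
D_0(\rho)&=\big(\sqrt2\,\rho-(\sqrt2-1)\sqrt\rho\big)_+,\\
D(\rho)&=\begin{cases}
\frac14\big(1+2\rho-\sqrt{1-12\rho+4\rho^2}\big),&\rho\le\rho_0,\\
\sqrt\rho,&\rho\ge\rho_0.
\end{cases}
\end{align*}
Both functions are continuous on $[0,1]$. The function $D_0$ vanishes exactly on $[0,\rho_0]$, while $D(\rho)\le\sqrt\rho$ and $D(\rho)\sim2\rho$ as $\rho\to0$.

\begin{theorem}[Response and degrees-of-freedom bounds]
\label{thm:bounds}
Almost surely, the following hold for every $c>0$, with error terms uniform over the indicated states.
\begin{enumerate}
\item At every $0$-stable state, $\df_0/m\ge D_0(\rho_n)-o(1)$.
\item At every $c$-stable state, $\df/m\le D(\rho_n)+o(1)$.
\item At every $c$-stable state with $\eta_n\ge c$, for large $n$, $h_n>0$ and
\begin{equation}
1\le\frac{\eta_n}{h_n}\le1+\sqrt{2\rho_n}+o(1).
\label{eq:ratio}
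\end{equation}
In particular, $h_n\ge(\sqrt2-1-o(1))\,\eta_n$.
\end{enumerate}
\end{theorem}

\emph{Proof:} See Appendix~C.

Together with Proposition~\ref{prop:exact}, this proves \eqref{eq:chain}. It has two further consequences for the scalar description in \cite{XS}.

First, the scalar KKT graph $U^2/\eta=(1+h\gamma)^2/(1+\eta\gamma)$ is increasing on $\gamma\ge0$ exactly when $2h\ge\eta$. By \eqref{eq:ratio}, it can be set-valued only if $\rho>1/2$.

Second, $V_n/\eta_n^2$ is the generalized cross-validation score computed with frozen hyperparameters. Whenever the prediction error equals $V/h^2$, as in \cite[Cor.~1]{XS}, that score underestimates it by a factor of at most $(1+\sqrt{2\rho})^2<3+2\sqrt2$.

\subsection{Attainability}

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $\delta\ge1/7$, $\rho\in(0,1)$, and $\epsilon>0$. There is $c>0$ such that, with high probability, some observation $\by$ has a $c$-stable strict local evidence maximum with $k=\lfloor\rho m\rfloor$ and
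\[
|\df_0/m-D_0(\rho)|\le\epsilon,\qquad |\df/m-D(\rho)|\le\epsilon .
\]
For each $\delta<1/7$, the same holds for all $\rho$ sufficiently close to $0$ or to $1$.
\end{theorem}

\emph{Proof:} See Appendix~D.

For $\rho\ge\rho_0$ we have $(1-D_0)/(1-D)=1+\sqrt{2\rho}$. Letting $\rho\uparrow1$ shows that the constant $\sqrt2-1$ is optimal for every $\delta\in(0,1)$. The set-valued case $2h<\eta$ therefore does occur at strict local maxima. The extremal observation is constructed from $\bA$, and we do not claim that it is typical of a fixed signal in Gaussian noise.

\section{Consequences for Noise Variance Estimation}

We finally apply the stability inequality to the normalized fields
\[
Y_i=\frac{p_i+h_n\mu_i}{\sqrt{\eta_n}},
\]
which are unchanged by our rescaling. The scalar Gaussian law of \cite{XS} says that their empirical distribution converges to that of
\begin{equation}
\Xi+\sqrt v\,Z,\qquad v=\lim V_n/\eta_n,
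\label{eq:gauss}
\end{equation}
where $\Xi$ is a rescaled signal entry independent of $Z$. Since $\partial_\tau\mathcal L_n=m(\eta_n-V_n)$, an interior estimate of $\tau$ gives $v=1$. The squared fields would then be noncentral chi-square, and central on null coordinates \cite[Sec.~V-B]{XS}.

A uniform bound on the hyperparameters, as in Assumption~2 of \cite{XS}, already conflicts with \eqref{eq:gauss}. Indeed, $|Y_i|\le\|\ba_i\|(1+|h_n|\gamma_i)/\sqrt{\eta_n}$ would be bounded. One might hope to remove this conflict by allowing unbounded hyperparameters, as we do. For $v\ge1$, a second obstruction remains.

\begin{theorem}[Exclusion of the chi-square law]
\label{thm:chi}
Almost surely, the following holds for every $c>0$, every sequence of $c$-stable states with $\eta_n\ge c$, and all index sets $\mathcal I_n$ with $|\mathcal I_n|\ge m$. No subsequence of the empirical distributions of $(Y_i^2)_{i\in\mathcal I_n}$ converges weakly to the law of $(Z+\Xi)^2$, for any real random variable $\Xi$ independent of $Z$.
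\end{theorem}

\emph{Proof:} See Appendix~E.

\begin{corollary}[Sign of the noise score]
Almost surely, every such sequence of states that obeys \eqref{eq:gauss} has $v<1$. Hence $\partial_\tau\mathcal L_n>0$ for large $n$, and the states are not stationary in $\tau$.
\end{corollary}

\begin{IEEEproof}
If $v\ge1$, absorb an independent $\mathcal N(0,v-1)$ variable into $\Xi$, and apply Theorem~\ref{thm:chi} to all $n\ge m$ coordinates.
\end{IEEEproof}

Thus, on a stable branch that obeys the Gaussian law, lowering the noise variance always raises the evidence. At a stable interior joint maximum away from interpolation, the Gaussian law must fail, whatever the signal. If at least $m$ coordinates are null, the $\chi_1^2$ null law fails on its own.

\section{Conclusion}

Under Gaussian sensing, second-order optimality limits the feedback created by hyperparameter reoptimization. The Stein degrees of freedom of SBL lie between $k$ and $\sqrt{km}$, and the adaptive response retains at least the fraction $1/(1+\sqrt{2k/m})$ of the frozen response. The same stability inequality separates the scalar Gaussian law from interior noise estimation for every $\delta<1$. We have not determined whether the bounds are attained at intermediate support fractions when $\delta<1/7$, or for typical observations from the linear model. The adaptive response at maxima whose stability margin tends to zero is also not covered.

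\appendices

\section{Finite-Dimensional Response}

This appendix proves Proposition~\ref{prop:exact} and the stability of small supports. Throughout the appendices, $\bM=\bA_\cS\T\bA_\cS$ and
\[
\bLa=(\bI+\bGa)^{1/2},\qquad\widetilde\bG=\bLa\bG\bLa .
\]

We have $\bG_\cS^{-1}=\bGa_\cS+\bM^{-1}$ and $\bH_\cS=2\bD(\bG_\cS-\bN)\bD$. Stability is equivalent to $\bG_\cS\succeq(1+c)\bN$. Inverting gives $\bN^{-1}-\bGa_\cS\succeq(1+c)\bM^{-1}$. Hence $\bR$ dominates $1+c$ times the projector onto the span of $\bA_\cS$, and it vanishes on the orthogonal complement.

For $c>0$, \eqref{eq:J} and the Woodbury identity give
\begin{align*}
\bJ&=\bQ-\bQ\bA_\cS(\bG_\cS-\bN)^{-1}\bA_\cS\T\bQ\\
&=(\bC-\bA_\cS\bN^{-1}\bA_\cS\T)^{-1}=(\bI-\bR)^{-1}.
\end{align*}
Since $(\bG_\cS-\bN)^{-1}\preceq(1+1/c)\bG_\cS^{-1}$ and $\bQ\bA_\cS\bG_\cS^{-1}\bA_\cS\T\bQ\preceq\bQ$, we get $-\bQ/c\preceq\bJ\preceq\bQ$. Both $\bQ$ and $\bJ$ have $m-k$ unit eigenvalues. The remaining eigenvalues are positive for $\bQ$ and negative for $\bJ$. This proves $\df_0\le k\le\df$.

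By the restricted isometry property \cite{Vershynin}, there is $\rho_1(\delta)>0$ such that, almost surely for large $n$, $0.9\bI\preceq\bM\preceq1.1\bI$ whenever $k\le\rho_1m$. The formula for $\bG_\cS^{-1}$ gives the same bounds for $\widetilde\bG_\cS$. Multiply $2\bD\bG_\cS\bD$ and $\bG_\cS\circ\bG_\cS$ on both sides by $\bLa_\cS^2$. The first becomes at least $1.62\bI$ and the second at most $1.21\bI$. Every such state is therefore $1/3$-stable.

\section{Proof of the Uniform Balances}

We control $\bG$ first for bounded and then for arbitrary hyperparameters. We then identify the spectrum of $\bR$ and use its gap. Put $b=2+\delta^{-1/2}$. The probability that $\|\bA\|>b$ is exponentially small \cite{Vershynin}, so almost surely $\|\bA\|\le b$ for large $n$.

\subsection{Bounded Hyperparameters}

\begin{lemma}
\label{lem:bounded}
Almost surely, for every $L<\infty$ and uniformly over $\bg\in[0,L]^n$,
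\[
\sum_i\max_j\Big|G_{ij}-\frac{\eta_n}{1+\eta_n\gamma_i}\mathbf 1_{\{i=j\}}\Big|=o(n).
\]
\end{lemma}

\begin{IEEEproof}
Replace $\bA$ by its Frobenius projection onto $\{\|\bA\|\le b\}$, and mark the resulting quantities by a hat. The projection is $1$-Lipschitz and commutes with orthogonal transformations. Therefore $\widehat\bG$ and $\widehat\bQ$ are $C$-Lipschitz functions of $\bA$ in Frobenius norm, with $C$ depending on $L$.

Let $\mathbf B$ have one entry $\pm1$ in each row and zeros elsewhere. Then $\tr(\mathbf B\T\widehat\bG)$ and $\tr\widehat\bQ$ are $C\sqrt n$-Lipschitz. The entries of $\bA$ have variance $1/m$. By Gaussian concentration, each statistic deviates from its mean by more than $n^{3/4}$ with probability at most $2e^{-n^{3/2}/C}$.

There are $(2n)^n$ choices of $\mathbf B$, and $[0,L]^n$ has a $1/n$-net in maximum norm of size $e^{O(n\log n)}$. Moving $\bg$ to the net changes $\widehat\bG$ and $\widehat\bQ$ by $O(1/n)$ in operator norm. A union bound and the Borel--Cantelli lemma give, uniformly in $\bg$,
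\[
\sum_i\max_j|G_{ij}-\E\widehat G_{ij}|+|\tr\bQ-\E\tr\widehat\bQ|=o(n).
\]

It remains to compute the means for deterministic $\bg$. Changing the sign of one column shows $\E\widehat G_{ij}=0$ for $i\ne j$. Let $\bQ_{-i}$ be the resolvent with $\gamma_i$ set to zero, and let $s_i=\ba_i\T\bQ_{-i}\ba_i$. Then $G_{ii}=s_i/(1+\gamma_is_i)$. Given $\bQ_{-i}$, the variable $s_i$ has variance at most $2/m$ and mean $m^{-1}\tr\bQ_{-i}$, which is within $1/m$ of $\eta_n$. The map $s\mapsto s/(1+\gamma_is)$ is $1$-Lipschitz. Hence
\[
\E\widehat G_{ii}=\frac{\E\widehat\eta_n}{1+\gamma_i\E\widehat\eta_n}+o(1)
\]
uniformly in $i$ and $\bg$. Intersecting over integer $L$ finishes the proof.
\end{IEEEproof}

The rest of this appendix is deterministic on the almost sure events identified so far.

\subsection{Unbounded Hyperparameters}

\begin{lemma}
\label{lem:general}
Consider any sequence of vectors $\bg\ge\mathbf 0$ with at most $m$ positive entries and $\eta_n\to\eta>0$. Put $f(\gamma)=\eta(1+\gamma)/(1+\eta\gamma)\in[\eta,1]$. Then
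\begin{equation}
\sum_i\big(\widetilde G_{ii}-f(\gamma_i)\big)^2+\sum_{i\ne j}\widetilde G_{ij}^4=o(n).
\label{eq:deloc}
\end{equation}
Every weak limit of $\nu_n$ satisfies \eqref{eq:b1}.
\end{lemma}

\begin{IEEEproof}
First,
\[
\|\widetilde\bG\|=\|\bQ^{1/2}\bA(\bI+\bGa)\bA\T\bQ^{1/2}\|\le1+b^2 .
\]
For $\epsilon>0$ let $\omega(\epsilon)=m^{-1}\tr(\bI_k+\bM/\epsilon)^{-1}$. Use primes for the hyperparameter vector equal to $1/\epsilon$ on $\cS$ and zero elsewhere. Then $\eta_n'\ge\omega(\epsilon)$, and Lemma~\ref{lem:bounded} gives
\[
\omega(\epsilon)=\frac1m\sum_{i\in\cS}\Big(1-\frac{d_i'}\epsilon\Big)\le\frac{\epsilon}{\epsilon+\omega(\epsilon)}+o(1).
\]
Thus $\omega(\epsilon)\le\sqrt\epsilon+o(1)$. Fix $L\ge1$, and let $\bSi=(\bGa_\cS^{-1}+\bM)^{-1}$.

\emph{Terms with $\gamma_i,\gamma_j\le L$.}
Set $\gamma_i^\epsilon=\gamma_i/(1+\epsilon\gamma_i)\le1/\epsilon$ and $\bSi_\epsilon=(\bSi^{-1}+\epsilon\bI)^{-1}$. Then $\bQ^\epsilon-\bQ=\bA_\cS(\bSi-\bSi_\epsilon)\bA_\cS\T\succeq0$. Since $\bM\preceq\bSi^{-1}$,
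\[
\tr(\bQ^\epsilon-\bQ)\le\tr\bSi^{-1}(\bSi-\bSi_\epsilon)=\epsilon\tr\bSi_\epsilon\le m\omega(\epsilon).
\]
It follows that $\|\bG^\epsilon-\bG\|_{\mathrm F}^2\le b^4m\omega(\epsilon)$ and $|\eta_n^\epsilon-\eta_n|\le\omega(\epsilon)$. Also $|\gamma_i^\epsilon-\gamma_i|\le\epsilon L^2$ on these indices. Apply Lemma~\ref{lem:bounded} to $\bg^\epsilon$, and let $n\to\infty$ and then $\epsilon\downarrow0$. All entries are bounded, so these terms contribute $o(n)$ to \eqref{eq:deloc}.

\emph{Terms with $\gamma_i>L$.}
Let $\bE=\diag(\gamma_i^{-1}\mathbf 1_{\{\gamma_i>L\}})_{i\in\cS}$. Using $1-\gamma_id_i=\Sigma_{ii}/\gamma_i$, we get
\begin{align*}
\sum_{\gamma_i>L}(1-\gamma_id_i)&\le\tr\bE(\bE+\bM)^{-1}\\
&=k-\tr\bM(\bE+\bM)^{-1}\le m\omega(1/L).
\end{align*}
The identity $\bQ\bC\bQ=\bQ$ gives
\[
\ba_i\T\bQ^2\ba_i+\sum_{j\ne i}\gamma_jG_{ij}^2=d_i(1-\gamma_id_i).
\]
Since $\sum_jG_{ij}^2\le b^2\ba_i\T\bQ^2\ba_i$, this implies $\sum_{j\ne i}\widetilde G_{ij}^2\le b^2\widetilde G_{ii}(1-\gamma_id_i)$. Moreover,
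\[
|\widetilde G_{ii}-f(\gamma_i)|\le(1-\gamma_id_i)+\frac2{\eta L}.
\]
These terms and their transposes contribute at most $Cn/\sqrt L+o(n)$, with $C$ independent of $L$. Letting $L\to\infty$ proves \eqref{eq:deloc}.

Finally, $\tr(\bC\bQ)=m$ reads
\[
1=\eta_n+\frac1m\sum_i\frac{\gamma_i}{1+\gamma_i}\widetilde G_{ii},
\]
and \eqref{eq:b1} follows from \eqref{eq:deloc}.
\end{IEEEproof}

\subsection{Reflected Hyperparameters}

Take a sequence of states as in Theorem~\ref{thm:balance}. For symmetric matrices, write $\bP\simeq\bP'$ if their difference is the sum of a symmetric matrix of norm $o(1)$ and one of rank $o(m)$. This holds whenever $\|\bP-\bP'\|_{\mathrm F}^2=o(m)$.

Because $p_i^2=d_i$ on $\cS$, the positive definite matrix $\widetilde\bN=\bLa_\cS\bN\bLa_\cS$ satisfies
\[
|\widetilde N_{ij}|=\frac{\widetilde G_{ij}^2}{2(\widetilde G_{ii}\widetilde G_{jj})^{1/2}} .
\]
By \eqref{eq:deloc}, only $o(m)$ indices have $\widetilde G_{ii}<\eta/2$. Their rows and columns contribute rank $o(m)$. On the remaining indices, \eqref{eq:deloc} controls the Frobenius norm. Hence $\widetilde\bN\simeq\frac12\diag f(\gamma_i)$.

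The right side is at least $(\eta/2)\bI$, and inversion preserves the rank of a difference. So $\widetilde\bN^{-1}\simeq\diag(2/f(\gamma_i))$. With $\bW=\bGa_\cS+(2/\eta)\bI$, this says
\[
\bLa_\cS^{-1}(\bN^{-1}-\bGa_\cS)\bLa_\cS^{-1}\simeq\bLa_\cS^{-2}\bW\succeq\bI .
\]
After a perturbation of rank $o(m)$, the matrix $\bR$ therefore lies between $(1\pm o(1))\bA_\cS\bW\bA_\cS\T$. By the min--max principle, along a subsequence the spectral distributions of $\bR$ and $\bA_\cS\bW\bA_\cS\T$ have a common limit $\Pi$ on $[0,\infty]$. By Proposition~\ref{prop:exact}, $\Pi$ has mass $1-\rho$ at zero and its remaining mass in $[1+c,\infty]$.

\subsection{Use of the Spectral Gap}

Let $g(z)=\int(z-\lambda)^{-1}\,d\Pi(\lambda)$ and $T_g=g/(g-1/w)$. For $\zeta>0$, consider the hyperparameters $W_{ii}/\zeta$ on $\cS$. Their normalized resolvent trace tends to $-\zeta g(-\zeta)$. This limit is positive, because $\bI+\bA_\cS\bW\bA_\cS\T/\zeta\preceq C\bC$ for a constant depending on $\zeta$. In particular, $\Pi$ is not concentrated at infinity. Lemma~\ref{lem:general} applied to these hyperparameters gives
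\begin{equation}
1=zg(z)+\langle T_{g(z)}\rangle
\label{eq:mp}
\end{equation}
for $z<0$. This equation has only one negative solution $g(z)$, so $\Pi$ does not depend on the subsequence.

On $\mathbb C\setminus[0,\infty)$ the function $g$ avoids $[0,\infty)$, so \eqref{eq:mp} extends there by analyticity. Divide by $g$ and take imaginary parts:
\[
\operatorname{Im}z=-\frac{\operatorname{Im}g}{|g|^2}\big(1-\langle|T_g|^2\rangle\big).
\]
Thus $\langle|T_{g(z)}|^2\rangle<1$ for $\operatorname{Im}z>0$.

Suppose $\rho=1$. Then $g(0)$ is finite and negative, and \eqref{eq:mp} gives $\langle T_{g(0)}\rangle=1$. Since $T_{g(0)}<1$ for finite $w$, the measure $\nu$ is concentrated at infinity. Then \eqref{eq:b1} gives $\eta=0$, a contradiction. Hence $\rho<1$, and on $(0,1)$ the function $g$ decreases continuously from $+\infty$.

Let $z$ approach a point $x\in(0,1)$ with $g(x)>0$ from the upper half-plane. Fatou's lemma gives $\langle T_{g(x)}^2\rangle\le1$. The bound on second moments also gives uniform integrability, so \eqref{eq:mp} holds at $x$. By Cauchy--Schwarz, $g(x)\ge xg(x)\ge1-\sqrt\rho$. Continuity now shows that $g>0$ on all of $(0,1)$ and that $h:=g(1-)>0$.

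We have thus shown $\langle(a-1/w)^{-2}\rangle\le a^{-2}$ for every $a>h$. Integrating in $a$ gives
\[
\Big\langle\int_h^\infty\frac{da}{(a-1/w)^2}\Big\rangle<\infty,
\]
so $1/w<h$ almost everywhere. Monotone convergence as $x\uparrow1$ yields \eqref{eq:b2} and \eqref{eq:b3}.

If $c>0$, the function $(1-\lambda)^{-1}$ is continuous on $\{0\}\cup[1+c,\infty]$. Proposition~\ref{prop:exact} then gives $h_n\to g(1)=h$.

\section{Proof of the Universal Bounds}

If a bound in Theorem~\ref{thm:bounds} failed to be uniform, it would fail along a convergent sequence. It therefore suffices to check limits.

If $\eta=0$, then $\df_0/m\to1$ and $\rho=1$. For $c>0$, Proposition~\ref{prop:exact} also gives $h_n\to0$. Parts 1 and 2 follow from $D_0(1)=D(1)=1$. If $\rho=0$, Theorem~\ref{thm:balance} gives $\eta=h=1$.

Now assume $\eta>0$ and $s:=\sqrt\rho\in(0,1)$. Equations \eqref{eq:b2} and \eqref{eq:b3} give
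\begin{equation}
1-h=\langle T\rangle\le\sqrt{\rho\langle T^2\rangle}\le s .
\label{eq:hbound}
\end{equation}
Since $T\ge1$, we have $h\le1-\rho\le\eta$. Define
\[
\kappa=\frac h\eta\le1,\qquad t=\frac1{1+\eta\gamma},\qquad u=T-1\ge0 .
\]
Computing $1/(\eta w)$ in two ways gives
\begin{equation}
\frac t{1+t}=\kappa\Big(1-\frac1T\Big),\qquad t=\frac{\kappa u}{1+(1-\kappa)u}.
\label{eq:tu}
\end{equation}
Thus $t$ is a concave function of $T$. Put $\bar t=\langle t\rangle/\rho$ and $\bar T=\langle T\rangle/\rho$. The balances read $\eta=1-\rho+\rho\bar t$ and $h=1-\rho\bar T$. Jensen's inequality and $\rho\bar T+1/\bar T\ge2s$ give
\begin{equation}
\frac{(1-\rho+\rho\bar t)\,\bar t}{1+\bar t}\le(1-\rho\bar T)\Big(1-\frac1{\bar T}\Big)\le(1-s)^2 .
\label{eq:jensen}
\end{equation}
The outer inequality is equivalent to
\[
(s\bar t)^2+2(1-s)s\bar t-(1-s)^2\le0,
\]
that is, to $s\bar t\le(\sqrt2-1)(1-s)$. Consequently,
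\begin{equation}
\eta\le(1-s)(1+\sqrt2\,s).
\label{eq:etabound}
\end{equation}
Together with $\eta\le1$, this is part~1. Dividing \eqref{eq:etabound} by $h\ge1-s$ gives part~3. For $\rho\ge\rho_0$, part~2 is \eqref{eq:hbound}.

For $\rho<\rho_0$, \eqref{eq:hbound} gives $h>1/\sqrt2$. Since $w\ge2$, we have $T\le2h/(2h-1)$, and \eqref{eq:b2} implies
\begin{equation}
2h^2-(3-2\rho)h+1\ge0 .
\label{eq:quad}
\end{equation}
The roots of this quadratic have product $1/2$, so $h$ is at least the larger root. That root is $1-D(\rho)$. At $h=1-s$ the quadratic equals $-s(1-4s+2s^2)\le0$, which also confirms $D(\rho)\le\sqrt\rho$.

\section{Construction of Extremal Maxima}

We choose equal hyperparameters on a fixed support, select the signs of the active $p_i$, and complete the residual so that all inactive KKT inequalities hold. We use two published results.

\emph{Gram--Schmidt walk} \cite{BDGL}, with the constant of \cite{HSSZ}. If $\bm\Theta\succ0$ and all diagonal entries of $\bm\Theta^{-1}$ are at most one, there is a random $\bs\in\{\pm1\}^k$ such that
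\begin{equation}
\E e^{\bv\T\bs}\le e^{\bv\T\bm\Theta\bv/2}\quad\text{for all }\bv\in\mathbb R^k .
\label{eq:gsw}
\end{equation}

\emph{Escape through a mesh} \cite{Gordon}. Let $\mathcal K$ be a closed subset of the unit sphere with Gaussian width $\E\sup_{\bv\in\mathcal K}\bz\T\bv\le(1-\epsilon)\sqrt j$, where $\bz$ is standard Gaussian. For fixed $\epsilon>0$, a uniform subspace of codimension $j$ misses $\mathcal K$ with probability tending to one as $j\to\infty$.

All estimates below hold with high probability.

\subsection{Hyperparameters and Hessian}

Let $s=\sqrt\rho$ and $\varsigma=\sqrt{1-\rho}$. Fix
\[
0<t<t_*:=\min\{1,(\sqrt2-1)(1-s)/s\},
\]
and define
\[
\eta=1-\rho(1-t),\quad d=\eta t,\quad\gamma=\frac{1-t}d,\quad w=\frac{1+t}d .
\]
Set $\gamma_i=\gamma$ on $\cS=\{1,\dots,k\}$ and $\gamma_i=0$ elsewhere. Then $w=\gamma+2/\eta$. The number $\eta$ is the unique positive solution of \eqref{eq:b1}, and $\eta_n\ge1-k/m$, so $\eta_n\to\eta$. The calculation following \eqref{eq:jensen} gives $w(1-s)^2>1$.

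The spectral distribution of $\bM$ converges to the Marchenko--Pastur law $\pi$, and its extreme eigenvalues converge to $(1\pm s)^2$ \cite{BaiSilverstein}. This law has mean one, and its Stieltjes transform gives
\begin{gather*}
\int\frac{d\pi}\lambda=\frac1{\varsigma^2},\qquad
\psi:=\int\frac{d\pi}{\lambda+\varsigma^2}=\frac1{\varsigma(1+\varsigma)},\\
\int\frac{d\pi}{\lambda-(1-s)^2}=\frac1{s(1-s)} .
\end{gather*}
By orthogonal invariance and concentration on the sphere, the diagonal entries of a bounded continuous function of $\bM$ converge uniformly to its $\pi$-average.

Here $\bG_\cS=\bM(\bI+\gamma\bM)^{-1}$. Its limiting spectral mean is $d$. As a function of $\gamma$, this mean solves $1/d=\gamma+1/(1-\rho\gamma d)$, and the second moment is $-\partial_\gamma d$. Differentiation shows that the limiting spectral variance is $d^2\chi$, where
\[
\chi=\frac{\rho t^2}{1-\rho(1-t)^2}\le\frac{s^2t^2}{\varsigma^2}.
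\]
We claim that
\begin{equation}
\big\|\bG_\cS\circ\bG_\cS-d^2(\bI+\chi\mathbf 1\mathbf 1\T/k)\big\|=o(1).
\label{eq:hadamard}
\end{equation}
Truncate $\bA_\cS$ as in Lemma~\ref{lem:bounded}, so that $\E\widehat\bG_\cS=(d+o(1))\bI$. Let $\bE=\widehat\bG_\cS-\E\widehat\bG_\cS$ and $P_{ij}=\min\{E_{ij}^2,n^{-4/5}\}$. Gaussian concentration gives $\max|E_{ij}|\le n^{-2/5}$. Hence $\bG_\cS\circ\bG_\cS=d^2\bI+\bP+o(1)$ in norm.

For a unit vector $\bv$, the form $\bv\T\bP\bv$ is $Cn^{-2/5}$-Lipschitz in $\bA_\cS$. A deviation of $n^{-1/5}$ therefore has probability at most $2e^{-n^{7/5}/C}$. A $1/4$-net of size $9^k$ gives $\|\bP-\E\bP\|=o(1)$. By permutation symmetry, $\E\bP$ is a multiple of $\mathbf 1\mathbf 1\T$ up to $o(1)$. The multiple is fixed by $\mathbf 1\T\bP\mathbf 1/k=\|\bE\|_{\mathrm F}^2/k\to d^2\chi$. This proves \eqref{eq:hadamard}.

For signs $\bs$, prescribe $p_i=\sigma_i\sqrt{d_i}$ on $\cS$. Then, uniformly in $\bs$,
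\begin{equation}
\frac{\diag(\bs)\bH_\cS\diag(\bs)}{d^2}=\bK^{-1}-\frac\chi k\bs\bs\T+o(1),
\label{eq:hess}
\end{equation}
where $\bK=K(\bM)$ and $K(\lambda)=(1+\gamma\lambda)/(w\lambda-1)$. Since $w(1-s)^2>1$, the matrix $\bK$ is positive definite with bounded norm. On the support of $\pi$, the function $K$ is decreasing and
\[
K(\lambda)\le1+\frac{2(1-s)^2}{\lambda-(1-s)^2},\qquad\int K\,d\pi\le\frac{2-s}s .
\]

\subsection{Choice of Signs}

Apply \eqref{eq:gsw} with $\bm\Theta=\psi_n(\bM+\varsigma^2\bI)$, where $\psi_n\to\psi$ is the largest diagonal entry of $(\bM+\varsigma^2\bI)^{-1}$. Let $\bP\succeq0$ have bounded norm. As in \cite{HKZ}, averaging \eqref{eq:gsw} over $\bv\sim\mathcal N(\mathbf 0,2a\bP)$ gives, for small $a>0$,
\[
\E e^{a\bs\T\bP\bs}\le\det(\bI-2a\bP\bm\Theta)^{-1/2}\le e^{a\tr(\bP\bm\Theta)+Ca^2k}.
\]
Taking $a=k^{-1/2}$ and using Markov's inequality shows $\bs\T\bP\bs\le\tr(\bP\bm\Theta)+o(k)$ with high probability.

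Use this for $\bP=\bM^{-1}$ and $\bP=\bK$. We obtain signs, independent of the inactive columns, for which
\begin{align}
\bs\T\bM^{-1}\bs/k&\le2\psi+o(1),\label{eq:sign1}\\
\chi\,\bs\T\bK\bs/k&\le\chi\psi(1+\varsigma^2)\frac{2-s}s+o(1)\nonumber\\
&\le\frac{t_*^2s(2-s)}{\varsigma^3}+o(1).\label{eq:sign2}
\end{align}
Here we used $\int\lambda K\,d\pi\le\int K\,d\pi$, which holds because $K$ is decreasing, and $\psi(1+\varsigma^2)\le1/\varsigma$.

The last fraction in \eqref{eq:sign2} increases for $s\le\sqrt{\rho_0}$ and decreases afterward. Its maximum is $\frac12(1-\rho_0)^{-3/2}<0.6$. So the right side of \eqref{eq:hess} is at least $0.4\bK^{-1}-o(1)$. Thus $\bH_\cS\succeq c\,\bG_\cS\circ\bG_\cS$ for some $c=c(\rho,t)>0$.

\subsection{Inactive Coordinates}

The vector $\br_0=\bA_\cS\bM^{-1}(p_i)_{i\in\cS}$ has the prescribed active correlations. Put $v_0=\|\br_0\|^2/(m\eta)$ and
\[
\xi=\frac{(1+1/s)(1+1/\varsigma)}{2(\sqrt2-1)} .
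\]
By \eqref{eq:sign1}, $v_0\le2\rho t\psi+o(1)$. Since $\rho t<(\sqrt2-1)s\varsigma^2/(1+s)$, there is a constant $\beta<1$ with $v_0\le\beta^2/\xi$. From $s\varsigma\le1/2$ and $s\le1$ we also get
\begin{equation}
\xi\ge\frac{(1+\sqrt2)^3}2>7,\qquad\frac1\varsigma\le(\sqrt2-1)\xi-1 .
\label{eq:xi}
\end{equation}

We may add to $\br_0$ any vector orthogonal to the active columns. Conditionally on $\bA_\cS$ and $\bs$, the achievable vectors $\bA_{\cS^c}\T\br/\sqrt\eta$ form the affine space $\sqrt{v_0}\,\bz+\mathcal V$. Here $\bz\in\mathbb R^{n-k}$ is standard Gaussian, and $\mathcal V$ is an independent uniform subspace of dimension $m-k$. We show that $\bz/\sqrt\xi+\mathcal V$ meets the cube $[-1,1]^{n-k}$.

If it does not, separation shows that $\mathcal V^\perp$ meets
\[
\mathcal K=\{\bv:\|\bv\|=1,\ \sqrt\xi\,\|\bv\|_1\le\bz\T\bv\}.
\]
For $\bv\in\mathcal K$ and an independent standard Gaussian $\bz'$,
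\begin{align*}
\bv\T\bz'&\le\bv\T(\bz'+\sqrt{\xi-1}\,\bz)-\sqrt{\xi(\xi-1)}\,\|\bv\|_1\\
&\le\big\|\big(|\bz'+\sqrt{\xi-1}\,\bz|-\sqrt{\xi(\xi-1)}\big)_+\big\|,
\end{align*}
with entrywise operations in the last line. By Jensen's inequality and the law of large numbers, the squared width of $\mathcal K$ divided by $n-k$ is asymptotically at most
\[
\xi\,\E\big(|Z|-\sqrt{\xi-1}\big)_+^2\le\frac{4\xi\,\varphi(\sqrt{\xi-1})}{(\xi-1)^{3/2}} .
\]
The limit of $(m-k)/(n-k)$ exceeds $\delta\varsigma^2$. By \eqref{eq:xi}, the escape theorem therefore applies as soon as
\[
\delta\ge\frac{4\xi\,\varphi(\sqrt{\xi-1})}{(\xi-1)^{3/2}}\big((\sqrt2-1)\xi-1\big)^2 .
\]
The right side decreases to zero on $[7,\infty)$ and is below $0.137<1/7$ at $\xi=7$. So the condition holds for every $\rho$ if $\delta\ge1/7$. It holds for any fixed $\delta$ when $\rho$ is near $0$ or $1$, since $\xi\to\infty$ there.

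Rescaling by $\sqrt{v_0\xi}\le\beta$ yields a residual $\br$ with $|\ba_j\T\br|\le\beta\sqrt\eta$ for all $j\notin\cS$. These columns are independent of $\bQ$, so $d_j\to\eta$ uniformly. Set $\by=\bC\br$. The active KKT equations hold, the inactive inequalities are strict, and $\bH_\cS\succ0$. Hence $\bg$ is a $c$-stable strict local evidence maximum.

\subsection{Limiting Responses}

By Theorem~\ref{thm:balance}, every limit of $h_n$ equals $1-\rho T$ for some $T\in(1,1/s]$ with
\[
(1-\rho T)(1-1/T)=1/w .
\]
On this interval the left side increases from $0$ to $(1-s)^2$. Thus $T$ is unique and continuous in $w$.

Let $t\uparrow t_*$. Then $1-\eta\to D_0(\rho)$. If $\rho\ge\rho_0$, then $1/w\to(1-s)^2$ and $h\to1-s$. If $\rho<\rho_0$, then $w\to2$ and $h$ tends to the larger root in \eqref{eq:quad}. In both cases $1-h\to D(\rho)$, which proves Theorem~\ref{thm:sharp}.

\section{Exclusion of the Chi-Square Law}

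We combine \eqref{eq:b1}--\eqref{eq:b3} into one inequality and show that every shifted Gaussian law violates it.

\subsection{Reduction to a Centered Gaussian Integral}

Suppose Theorem~\ref{thm:chi} fails, and pass to a convergent subsequence. By \eqref{eq:deloc} and the KKT conditions, all but $o(n)$ inactive indices have $|Y_i|\le1+o(1)$. All but $o(n)$ active indices have $|Y_i|=(1+o(1))\,y(\gamma_i)$, where, in the notation of Appendix~C,
\[
y(\gamma)=\frac{1+h\gamma}{\sqrt{1+\eta\gamma}}=\frac\kappa{\sqrt t}+(1-\kappa)\sqrt t .
\]
Since $|\mathcal I_n|\ge m$, the image of $\nu$ under $y$ dominates the law of $|Z+\Xi|$ on $(1,\infty)$. In particular, $\nu$ charges finite values of $\gamma$, so $h<1-\rho\le\eta$. With Theorem~\ref{thm:bounds}, this gives $0.41<\kappa<1$.

The condition $hw>1$ says that $\kappa/\sqrt t-(1-\kappa)\sqrt t>0$. This difference therefore equals $\Delta=\sqrt{y^2-4\kappa(1-\kappa)}$. So $y$ determines $t$ and $u$, with
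\[
u=\frac{y/\Delta-1}{2(1-\kappa)},\qquad\frac{\kappa^2}{y^2}\le t\le\kappa u .
\]
The last inequality comes from \eqref{eq:tu}.

Subtracting $\kappa$ times \eqref{eq:b1} from \eqref{eq:b2} shows that
\[
B=1+\frac{u+\kappa t}{1-\kappa}
\]
has $\langle B\rangle=1$. By \eqref{eq:b3}, the function $F=\theta T^2+(1-\theta)B$ has $\langle F\rangle\le1$ for every $\theta\ge0$. Below we choose $\theta$ so that $F\ge1$ and, viewing $F$ as a function of $y$,
\begin{equation}
\E[F(|Z|)-1;|Z|>1]>\Pr(|Z|\le1)=0.6826\ldots
\label{eq:target}
\end{equation}

This suffices. The even function $\ell(z)=F(|z|)\mathbf 1_{\{|z|>1\}}-1$ is negative on $[-1,1]$ and nonnegative elsewhere. By \eqref{eq:target}, $\E\ell(Z)>0$, possibly infinite. For every real $a$,
\begin{align*}
\E\ell(Z+a)&=e^{-a^2/2}\,\E[\ell(Z)\cosh(aZ)]\\
&\ge e^{-a^2/2}\cosh(a)\,\E\ell(Z)>0 .
\end{align*}
Domination then gives $\langle F\rangle\ge1+\E\ell(Z+\Xi)>1$, a contradiction.

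\subsection{Evaluation of the Integral}

Let $R(a)=\Pr(Z>a)/\varphi(a)$ be the Mills ratio. Substituting $\Delta$ for $y$ as the integration variable gives
\[
u_1:=\E[u(|Z|);|Z|>1]=\varphi(1)\,\frac{R(|2\kappa-1|)-R(1)}{1-\kappa}.
\]
The function $R(a)=\int_0^\infty e^{-ax-x^2/2}\,dx$ is decreasing and convex. Hence $u_1$ increases for $\kappa\le1/2$ and decreases for $\kappa\ge1/2$. Its limit at $\kappa=1$ is
\[
2\varphi(1)(1-R(1))=\E[Z^{-2};|Z|>1]>0.166 .
\]
To four decimals, $\varphi(1)=0.2420$, and the values of $R$ at $0.1$, $0.18$, $0.24$, $0.4$, $1$ are $1.1593$, $1.0918$, $1.0453$, $0.9357$, $0.6557$. Cauchy--Schwarz gives $\E[u^2;|Z|>1]\ge u_1^2/0.3174$.

For the three values of $\theta$ that we need, the bounds on $t$ give
\[
F-1\ge\begin{cases}
\Big(10-4\dfrac{1+\kappa^2}{1-\kappa}\Big)u+5u^2,&\theta=5,\\[6pt]
2u+u^2,&\theta=1,\\[2pt]
(u+\kappa^3/y^2)/(1-\kappa),&\theta=0.
\end{cases}
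\]
In the first case, the coefficient of $u$ is nonnegative for $\kappa\le0.5$ and at least $1.25$ for $\kappa\le0.45$. Thus $F\ge1$ in every row of the following table. Monotonicity of $u_1$ reduces each row to an evaluation at its endpoints.
\begin{center}
\begin{tabular}{cccc}
\hline
Range of $\kappa$&$\theta$&$u_1$ at least&Left side of \eqref{eq:target} at least\\
\hline
$[0.41,0.45]$&$5$&$0.178$&$0.721$\\
$[0.45,0.50]$&$5$&$0.221$&$0.769$\\
$[0.50,0.62]$&$1$&$0.248$&$0.689$\\
$[0.62,0.70]$&$0$&$0.225$&$0.696$\\
$[0.70,1)$&$0$&$0.166$&$0.743$\\
\hline
\end{tabular}
\end{center}
Every entry in the last column exceeds $0.683$. This proves \eqref{eq:target} and Theorem~\ref{thm:chi}.

\end{document}
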